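# A short proof of the expanding property of predictive complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider predictive complexity $KG$ of binary sequences for the bounded mixable loss functions, generalizing the square loss, that were studied by Vyugin and V'yugin. Their main theorem says how large $KG(x)$ can be when $x$ and $y$ have length $n$, $KG(y)\le k$ and $KG(x|y)\le\nu$. We give a short proof that the answer is $\Theta(\min\{n,\ \nu+k\log(2+n/k)\})$ whenever $k$ and $\nu$ exceed a constant. The lower bound is obtained by writing a hard sequence into the gaps between the ones of $y$. We also reprove, with its original constants, the "expanding property" from which the main theorem was first derived. Its recursive construction is replaced by a single exclusive-or.

## 1 Introduction

In on-line prediction, the bits of a sequence $x$ are revealed one at a time. Before each bit a forecaster names a number in $[0,1]$, and afterwards he pays a loss. Vovk's predictive complexity $KG(x)$ (see [8]) is the total loss of an idealized forecaster who matches every computable one up to an additive constant. If a second sequence $y$ is also supplied on-line, one obtains the conditional complexity $KG(x|y)$.

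For prefix Kolmogorov complexity, a condition of complexity $k$ saves at most $k+O(1)$. Vyugin and V'yugin [10] discovered that for a class of bounded losses the saving can be of order $k\log(n/k)$, and no more. This is their main result [10, Theorem 2]. They derive it from an expanding property [10, Theorem 1]: a computable on-line map sends at least half of the sequences with $k\le n/2$ bit changes to sequences of complexity $\Omega(\log\binom nk)$. The map is built by a recursion that normalizes, joins and moves subtrees while maintaining a density invariant. We know of no other published proof of either theorem.

We prove both theorems, independently of each other and without recursion.

* For the expanding property (Theorem 1), we split the input as $uv$ and output zeros followed by $v\oplus f(u)$. This map is on-line for every $f$, and a random $f$ produces few collisions.
* For the main theorem (Theorem 2), we choose a hard $x$ first and then encode it in the gaps of a sparse $y$. One fixed strategy decodes $x$, so $KG(x|y)=O(1)$. As a result, the hypothesis $\nu=\Omega(\log n)$ of [10] is unnecessary once $k$ and $\nu$ exceed a constant.

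The ingredients are classical. The map $v\oplus f(u)$ is the row displacement of Tarjan and Yao [6], in the exclusive-or form of [3], and collisions are counted as in [1]. The gap code is run-length coding [2] used backwards. Lemma 2 is an elementary relative of the unpredictability property of Kalnishkan, Vovk and Vyugin [5]. Proposition 1 is Vovk's aggregation argument [7]. Propositions 2 and 3, which give the easy upper bound, follow [9, 10]. We prove all of these statements. The only result we import is the existence of $KG$.

## 2 Predictive complexity

Let $\Xi_n=\{0,1\}^n$. We write $l(x)$ for the length of $x$, $x^i$ for its prefix of length $i$, and $\epsilon$ for the empty sequence. Logarithms without a subscript are binary.

We work under the assumptions of [10]. The loss function $\lambda:\{0,1\}\times[0,1]\to[0,\infty)$ is computable and continuous, and
$$\lambda(0,0)=\lambda(1,1)=0,\qquad \lambda(0,1)=\lambda(1,0)=a,\qquad b=\min_p\max_\sigma\lambda(\sigma,p)>0 .$$
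It is also *mixable*: there is $\beta\in(0,1)$ such that, for any predictions $p_i$ and nonnegative weights $q_i$ with sum 1, some prediction $p$ satisfies
$$\lambda(\sigma,p)\le\log_\beta\sum_i q_i\beta^{\lambda(\sigma,p_i)}\qquad(\sigma=0,1).\tag{1}$$

A *measure of predictive complexity* is a function $G(x|y)\in[0,\infty]$ of two binary sequences of equal length with the following properties.

* (i) $G(\epsilon|\epsilon)=0$, and for all $x,y$ and each bit $\tau$ there is $p$ such that $G(x\sigma|y\tau)\ge G(x|y)+\lambda(\sigma,p)$ for $\sigma=0,1$.
* (ii) $G$ is semicomputable from above.

An example is the total loss $\mathrm{Loss}_S(x|y)=\sum_i\lambda(x_i,S(x^{i-1},y^i))$ of a computable strategy $S$.

For a computable mixable loss there is a measure $KG$ such that $KG\le G+O(1)$ for every measure $G$, with a constant depending on $G$ (see [8], and [10] for the version with signals). Fix such a $KG$ and put $KG(x)=KG(x|0^{l(x)})$. Unless stated otherwise, constants depend only on $\lambda$ and $KG$. The strategy that always predicts 0 gives
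$$KG(x|y)\le a\cdot(\text{number of ones in }x)+O(1).\tag{2}$$

**Proposition 1.** *Let $G_w$ be measures of predictive complexity, indexed by binary sequences $w$ and semicomputable from above uniformly in $w$. Then $KG(x|y)\le G_w(x|y)+O(l(w)+1)$, where the constant depends on the family but not on $w,x,y$.*

The proof is in Appendix A.

**Proposition 2.** *Let $h,n,t\ge0$ be integers.*

(a) *For every $z$ there is $w\in\Xi_h$ with $KG(zw)\ge bh$.*

(b) *At most $\sum_{i\le t}\binom ni$ sequences $x\in\Xi_n$ satisfy $KG(x)<b(t+1)$.*

*Proof.* By (i), appending a bit never decreases $KG$, and every $x$ has a next bit $\sigma$ with $KG(x\sigma)\ge KG(x)+b$. Choose one such bit for each $x$ and call it *costly*. For (a), append the costly bit $h$ times. For (b), a sequence of length $n$ is determined by the set of positions at which it takes the costly bit. If $KG(x)<b(t+1)$, this set has at most $t$ elements. □

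## 3 Expanding property

We begin with the upper bound.

**Proposition 3.** *If $x,y\in\Xi_n$, $k\ge1$ and $KG(y)\le k$, then*
$$KG(x)\le KG(x|y)+O\big(k\log(2+n/k)\big).$$

*Proof.* Let $t=\lceil k/b\rceil$. The set $\{z\in\Xi_n: KG(z)<b(t+1)\}$ contains $y$ and can be enumerated from $n$ and $t$. By Proposition 2(b), its size is at most
$$\sum_{i\le t}\binom ni\le\binom{n+t}{t}\le\big(e(1+n/t)\big)^t .$$
Describe $y$ by a sequence $w$ encoding $n$, $t$ and the position of $y$ in the enumeration. Since $t=\Theta(k)$ and $\log(1+n)\le k\log(1+n/k)$, we can take $l(w)=O(k\log(2+n/k))$.

If a description $w$ yields a sequence $y_w$, put $G_w(z|s)=KG\big(z\,|\,(y_w0^\infty)^{l(z)}\big)$, ignoring $s$. If it yields nothing, let $G_w$ be 0 on the empty pair and $\infty$ elsewhere. These are measures, uniformly semicomputable from above, so Proposition 1 applies. □

Let $C_{n,k}$ consist of those $y\in\Xi_n$ for which $y_i\ne y_{i-1}$ at exactly $k$ positions $i$, with the convention $y_0=0$. It has $\binom nk$ elements. Put
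$$d=\min_p\tfrac12\big(\lambda(0,p)+\lambda(1,p)\big)\ \ge\ b/2 .$$
This is the generalized entropy of a fair coin (see [4]). For the square loss, $d=b=1/4$. A map $\Phi$ is *on-line* if the $i$-th bit of $\Phi(y)$ depends only on $y^i$.

The next theorem contains [10, Theorem 1], where the factor $b/2$ is stated only for $k=o(n)$.

**Theorem 1.** *Let $n\ge2$ and $0\le k\le n/2$ be integers, $L=\log\binom nk$ and $m=\min\{n,\lceil L+2k\rceil\}$. There is an on-line map $\Phi:C_{n,k}\to\Xi_n$, computable uniformly in $n$ and $k$, whose values begin with $0^{n-m}$, such that*
$$KG(y)\le ak+O(1),\qquad KG(\Phi(y)|y)=O(\log n)\tag{3}$$
*for all $y\in C_{n,k}$, and*
$$KG(\Phi(y))\ge\max\Big\{\frac b{20}L,\ d\big(L-4\sqrt L\big)\Big\}\tag{4}$$
*for at least half of them. For all sufficiently large $n$ and all $k\le n/2$, the right side of (4) is at least $\frac b2L$.*

*Proof.* For $k=0$ take the identity. Let $k\ge1$, $N=\binom nk$ and $h=\min\{n,\lceil L\rceil+1\}$. Then $L\le h\le m$ and $2^h\le4N$. Given $f:\Xi_{n-h}\to\Xi_h$, define
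$$\Phi(uv)=0^{n-h}\,\big(v\oplus f(u)\big),\qquad u\in\Xi_{n-h},\ v\in\Xi_h,\tag{5}$$
where $\oplus$ is bitwise addition modulo 2. This map is on-line for every $f$.

**Lemma 1.** *From $n$ and $k$ one can compute an $f$ for which $\Phi$ takes at least $3N/4$ values on $C_{n,k}$.*

*Proof.* If $h=n$, then $\Phi$ is injective. Otherwise $2^h\ge2N$, and we choose $f$ uniformly at random. Two different inputs with the same $u$ never collide. Two inputs with different $u$ collide with probability $2^{-h}$. The expected number of colliding pairs is therefore at most $\binom N2 2^{-h}\le N/4$.

Find by exhaustive search the first $f$ with at most $N/4$ colliding pairs. Deleting one member of each pair leaves at least $3N/4$ inputs with distinct images. □

**Lemma 2.** *For any $z$, at most $2^h/16$ sequences $w\in\Xi_h$ satisfy $KG(zw)<d(h-4\sqrt h)$.*

*Proof.* By (i), the two increments $KG(x\sigma)-KG(x)$, $\sigma=0,1$, are nonnegative and have sum at least $2d$. Lower them to nonnegative numbers with sum exactly $2d$, and write these as $d+(-1)^\sigma\delta(x)$, where $|\delta(x)|\le d$. Then
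$$KG(zw)\ge dh+\sum_{i=1}^h(-1)^{w_i}\delta(zw^{i-1}).$$
For uniformly random $w$, each summand has mean zero given the earlier bits. So the sum has mean zero and variance at most $d^2h$. By Chebyshev's inequality, it is below $-4d\sqrt h$ with probability at most $1/16$. □

Fix $f$ as in Lemma 1. Predicting that each bit repeats the previous one incurs loss $ak$ on $y\in C_{n,k}$. Since $\Phi$ is on-line, a strategy computable from $n$ and $k$ predicts $\Phi(y)$ from the signals $y$ with zero loss. Together with Proposition 1, these facts give (3).

Among the at least $3N/4$ values of $\Phi$, at most $2^h/16\le N/4$ are exceptional in Lemma 2 for $z=0^{n-h}$. Hence at least $N/2$ inputs satisfy
$$KG(\Phi(y))\ge\max\{0,\ d(h-4\sqrt h)\}\ge d(L-4\sqrt L).$$

It remains to check the other threshold in (4). If $L\ge20$, then $L-4\sqrt L\ge L/10$, so the bound just proved is at least $bL/20$. If $L<20$, then $bL/20<b$, and by Proposition 2(b) at most one value of $\Phi$ has complexity below $b$. This leaves at least $\lceil3N/4\rceil-1\ge N/2$ values, because $N\ge2$. Each threshold, and in particular the larger one, is thus reached by half of the inputs.

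Since $L\ge\log n$, the last assertion follows once we show that $d>b/2$. Suppose $d=b/2$. The two losses of a minimizing prediction $p$ have sum $b$ and maximum at least $b$. By symmetry, assume $\lambda(0,p)=0$ and $\lambda(1,p)=b$. Apply (1) to the predictions $p$ and $1$ with weights $1-t$ and $t$. By Jensen's inequality, the resulting prediction has losses at most $ta$ and $(1-t)b$. For small $t>0$ both are below $b$, contrary to the definition of $b$. □

We now turn to the main theorem. Its proof does not use Theorem 1. Put
$$M(n,k,\nu)=\max\{KG(x):\ x,y\in\Xi_n,\ KG(y)\le k,\ KG(x|y)\le\nu\}.$$

**Theorem 2.** (a) *There is a constant $c_0$ such that, uniformly in $n\ge1$ and $k,\nu\ge c_0$,*
$$M(n,k,\nu)=\Theta\Big(\min\Big\{n,\ \nu+k\log\Big(2+\frac nk\Big)\Big\}\Big).$$

(b) *Let $0<k(n)=O(n)$, $\nu(n)=O(n)$ and $\nu(n)=\Omega(\log n)$. For all large $n$ such that some $y\in\Xi_n$ has $KG(y)\le k(n)$,*
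$$M(n,k(n),\nu(n))=\Theta\Big(\nu(n)+k(n)\log\Big(2+\frac n{k(n)}\Big)\Big),$$
*with constants that may depend on the functions $k$ and $\nu$.*

Part (b) is [10, Theorem 2], where the logarithm is written as $\log(n/k(n))$. The two logarithms have the same order whenever $\limsup k(n)/n<1$. Beyond that range a convention such as ours is necessary: for $k(n)=n$ and $\nu(n)=\log n$, the maximum is $\Theta(n)$ although $\log(n/k(n))=0$.

*Proof.* The upper bound in (a) follows from Proposition 3 and (2). The lower bound rests on the following lemma.

**Lemma 3.** *Let $r,q\ge1$ be integers with $r2^{q+2}\le n$. There are $x,y\in\Xi_n$ with*
$$KG(x)\ge brq,\qquad KG(y)\le ar+O(1),\qquad KG(x|y)=O(1).$$

*Proof.* By Proposition 2(a), there is $w\in\Xi_{rq}$ such that $x=0^{n-rq}w$ has $KG(x)\ge brq$. Cut $w$ into blocks $u_1,\dots,u_r$ of length $q$. Let $g_j$ be the integer with binary expansion $1u_j$, so that $0<g_j<2^{q+1}$. Put
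$$y=0^s\,1\,0^{g_1}\,1\,0^{g_2}\,1\cdots1\,0^{g_r}\,11\,0^{rq},\tag{6}$$
where $s$ is chosen to make the length $n$. This is possible because the part after $0^s$ has length at most $r2^{q+1}+2+rq\le r2^{q+2}$. The sequence $y$ has $r+2$ ones, so (2) gives the bound on $KG(y)$.

Let $S$ be the following strategy. It predicts 0 up to and including the step at which the signals first complete the pattern $11$. It then takes the lengths of the nonempty runs of zeros between the ones seen so far, writes each in binary, and removes each leading 1. The resulting bits, in order, are its next predictions. After that it predicts 0.

This strategy is computable and does not depend on $n,r,q$. In (6), the pattern $11$ is first completed at step $n-rq$, and the decoded bits form $w$. Hence $\mathrm{Loss}_S(x|y)=0$ and $KG(x|y)=O(1)$. □

Let $c\ge1$ bound the $O(1)$ terms in (2) and in Lemma 3, and put $c_0=2a+2c$. We obtain the two terms of the lower bound separately.

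*The term $\nu$.* Take any $y\in\Xi_n$ with $KG(y)\le k$, for example $0^n$. Let $h=\min\{n,\lfloor\nu/(2a)\rfloor\}\ge1$. Proposition 2(a) gives $x=0^{n-h}w$ with $KG(x)\ge bh$, and (2) gives $KG(x|y)\le ah+c\le\nu$. Therefore
$$M(n,k,\nu)=\Omega(\min\{n,\nu\}).\tag{7}$$
This already proves the lower bound for $n<8$.

*The term $k\log(2+n/k)$.* For $n\ge8$, apply Lemma 3 with
$$r=\lfloor\min\{k/(2a),\,n/8\}\rfloor\ge1,\qquad q=\lfloor\log(n/r)\rfloor-2\ge1 .$$
Then $KG(y)\le ar+c\le k$ and $KG(x|y)\le c\le\nu$. Also $r=\Theta(\min\{k,n\})$ and $q=\Theta(\log(2+n/r))$. Hence
$$M(n,k,\nu)\ge brq=\Omega\big(\min\{n,\ k\log(2+n/k)\}\big).\tag{8}$$
The larger of the bounds (7) and (8) proves (a).

In (b), we have $\nu(n)\ge c_0$ for large $n$, and the expression inside $\Theta$ is $O(n)$. So (b) follows from (a) when $k(n)\ge c_0$. When $k(n)<c_0$, that expression is $\Theta(\nu(n))$. The upper bound then follows from $M(n,k(n),\nu(n))\le M(n,c_0,\nu(n))=O(\nu(n))$. The lower bound is (7), whose proof works for any $y$ with $KG(y)\le k(n)$. □

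## 4 Predictive information

The predictive information in $y$ about $x$ is $IG(y:x)=KG(x)-KG(x|y)$. The gap code also gives its largest value for a condition of bounded complexity (compare [10, Theorem 7]).

**Theorem 3.** *For all sufficiently large $n$, uniformly in $c_0\le k\le n$,*
$$\max\{IG(y:x):\ x,y\in\Xi_n,\ KG(y)\le k\}=\Theta\big(k\log(2+n/k)\big).$$

*Proof.* Proposition 3 gives the upper bound. The pair used for (8) has $IG(y:x)\ge brq-c$, and $rq=\Omega(k\log(2+n/k))$ because $k\le n$. The constant $c$ is absorbed for large $n$, since $k\log(2+n/k)\ge\log(1+n)$. □

## A Proof of Proposition 1

By Jensen's inequality, (1) remains valid when $\beta$ is increased within $(0,1)$, so we may take $\beta$ rational. The weights $\rho_w=2^{-2l(w)-1}$ have sum 1. Put
$$G(x|y)=\log_\beta\sum_w\rho_w\beta^{G_w(x|y)} .$$
Then $G(\epsilon|\epsilon)=0$, and $G$ is semicomputable from above.

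To check (i), fix $x,y,\tau$. If $G(x|y)=\infty$, then every $G_w$ is infinite at $(x,y)$ and at its extensions, so there is nothing to prove. Otherwise let $p_w$ be the prediction that (i) provides for $G_w$, and let $q_w=\rho_w\beta^{G_w(x|y)-G(x|y)}$. These weights have sum 1. By (1), some $p$ satisfies
$$G(x\sigma|y\tau)-G(x|y)\ \ge\ \log_\beta\sum_wq_w\beta^{\lambda(\sigma,p_w)}\ \ge\ \lambda(\sigma,p)\qquad(\sigma=0,1).$$

Thus $G$ is a measure, and $KG\le G+O(1)$. Keeping one term of the sum that defines $G$ gives $G\le G_w+(2l(w)+1)\log_\beta\frac12$. □
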